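# When does merging ordinal levels improve the rank-based estimate of a latent correlation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent Gaussian copula model, a correlation $r$ is commonly estimated by inverting the bridge function of Kendall's $\tau^a$. Merging adjacent levels of an ordinal variable discards information, and simulations have suggested that it makes this estimate worse. We ask whether it must, in terms of asymptotic variance. At $r=0$ the answer is yes, for all cutoffs and any number of levels. For two ordinal variables the answer is no at every $r\neq0$. With cutoffs in $[-M,M]$, the largest factor by which merging divides the variance is $\exp\{r^2M^2/(4-2r^2)+O_r(\log M)\}$, and the factor is unbounded in $M$ already for $3\times2$ tables. For an ordinal and a continuous variable, with at most $p$ levels left after merging and unrestricted cutoffs, the largest factor is
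$$\min\Big\{p^{1/2},\ \Big[(1-r^2)\log\frac{e}{1-r^2}\Big]^{-1/4}\Big\}$$
up to universal constants. For such a pair with fixed cutoffs and $|r|\to1$, a helpful merger must leave at least ten levels, and ten is possible.

*Keywords:* bridge function, collapsing categories, Gaussian copula model, Kendall's $\tau$, mixed data, ordinal data

## 1 Introduction

The levels of an ordinal variable are often merged before analysis. Genotypes are recoded as carrier or non-carrier, sparse categories of a clinical scale are pooled, and risk scores are reduced to low and high. Such a recoding cannot lower the asymptotic variance of an efficient estimator. Rank-based estimators are generally not efficient, so they carry no such guarantee.

Fan et al. (2017) estimated latent correlations of binary and continuous variables by inverting a bridge function, which expresses Kendall's $\tau^a$ in terms of the correlation. Quan, Booth and Wells (2018) extended the method to ternary pairs and to general ordinal-continuous pairs. Prompted by the recoding of genotypes, they simulated the successive merging of a 16-level variable and found that the estimation error grew. This paper asks whether their observation is a general law and, if not, how badly it can fail.

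Later work has enlarged the method. Feng and Ning (2019) combined estimates from several dichotomizations. Dey and Zipunnikov (2022) derived the bridge functions for arbitrary ordinal pairs and proved invertibility and asymptotic normality. Göbler et al. (2024) obtained concentration bounds for polychoric and polyserial alternatives. These results do not order the variances under two codings of the same variable. An older literature treats the efficiency of rank tests for grouped data (McNeil, 1967; Sen, 1967; Conover, 1973) and the effect of category choice on measures of association (Agresti, 1976). Our variance formula at independence is a classical efficacy of this kind. We know of no earlier proof that it is monotone under merging, and of no bounds on the gain from merging under dependence.

We prove that merging always hurts at independence. Under dependence we find the order of the largest possible gain, which is very different for the two types of pair. For two ordinal variables, rare levels make the gain unbounded at every fixed nonzero correlation. For an ordinal and a continuous variable, a large gain requires both many levels and a correlation near $\pm1$. The latter result rests on matching upper and lower bounds for the variance, valid for every correlation and every finite set of cutoffs.

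Section 2 describes the model. Section 3 gives variance formulas and the main theorems, and Section 4 treats the limit of strong correlation. Section 5 contains two numerical examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 The latent Gaussian copula model and merged levels

Let $(Z,W)$ be standard bivariate normal with correlation $r\in(-1,1)$ and density $\phi_2$, and put
$$s=\sqrt{1-r^2}.$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The estimator is invariant under increasing marginal transformations, so we work on the normal scale.

**Definition 1** (Ordinal coding). A cutoff set is a nonempty finite set $A=\{a_1<\dots<a_m\}$. Put $a_0=-\infty$, $a_{m+1}=\infty$ and $u_l=\Phi(a_l)$. The observed variable $X$ equals $l$ when $a_l<Z\le a_{l+1}$. The second variable $Y$ is either obtained from $W$ in the same way with a cutoff set $B=\{b_j\}$, or is continuous, $Y=W$. We denote the continuous case by $B=\mathbb R$.

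**Definition 2** (Merging). A merger of levels of $X$ replaces $A$ by a nonempty subset $A'$, and likewise for an ordinal $Y$.

### 2.2 The rank-based estimate

A prime on a random variable denotes an independent copy. The bridge function is
$$F(r;A,B)=\mathbb E\big[\operatorname{sign}(X-X')\operatorname{sign}(Y-Y')\big].$$
Given $n$ independent observations, let $\hat\tau$ be the sample Kendall's $\tau^a$. Estimate each cutoff by applying $\Phi^{-1}$ to the corresponding cumulative frequency. The estimate $\hat r$ solves $F(\hat r;\hat A,\hat B)=\hat\tau$. A unique solution exists with probability tending to one, and
$$\sqrt n(\hat r-r)\ \xrightarrow{d}\ \mathcal N\big(0,V(r;A,B)\big).$$
The variance $V$ includes the effect of estimating the cutoffs. We abbreviate $V(r;A,\mathbb R)$ to $V(r;A)$.

The *gain* from a merger is $V(r;A,B)/V(r;A',B')$. The merger helps if the gain exceeds one.

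We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$. Constants are universal unless stated otherwise.

## 3 Methodology

For each type of pair we express the variance as
$$V=N/S^2,\qquad N=\operatorname{var}(\psi),$$
where $S$ is proportional to the slope of the bridge function.

### 3.1 Variance for ordinal and ordinal data

Define
$$w_{lj}=\mathbb P(a_{l-1}<Z\le a_{l+1},\ b_{j-1}<W\le b_{j+1}),$$
$$\xi_{a,b}=\big(\mathbf 1\{Z\le a\}-\mathbb P(Z\le a\mid W=b)\big)\big(\mathbf 1\{W\le b\}-\mathbb P(W\le b\mid Z=a)\big).$$

**Lemma 3.1** For two ordinal variables, $\partial_rF=2S$ and $V=\operatorname{var}(\psi)/S^2$, where
$$S=\sum_{l,j}w_{lj}\,\phi_2(a_l,b_j),\qquad \psi=\sum_{l,j}w_{lj}\,\xi_{a_l,b_j}.\tag{1}$$

Thus $\hat r$ behaves like a weighted average of the tetrachoric estimates at the points of $A\times B$. The weight of a point contains the factor $w_{lj}$, the mass of the four cells around it. Nearby cutoffs can therefore take almost all the weight away from the most informative point.

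### 3.2 Variance for ordinal and continuous data

Let $\rho(x)$ be the distance from $x$ to $A$. The probability that a new observation is discordant with $(l,w)$ is
$$D(l,w)=\mathbb P(X'>l,\,W'<w)+\mathbb P(X'<l,\,W'>w).$$

**Lemma 3.2** For an ordinal and a continuous variable, $\partial_rF=4S$ and $V=\operatorname{var}(\psi)/S^2$, where
$$S=\frac1{2\pi^{3/2}s}\int_{\mathbb R}\exp\Big(-x^2-\frac{\rho(x)^2}{s^2}\Big)dx,\qquad \psi=D(X,W)+c(X).\tag{2}$$
The function $c$ is determined up to an additive constant by
$$c(l)-c(l-1)=\mathbb P(X'=l,\,W'<W\mid Z=a_l)-\mathbb P(X'=l-1,\,W'>W\mid Z=a_l).\tag{3}$$
Moreover, $g(z)=\mathbb E(\psi\mid Z=z)$ is continuous.

By (2), merging always flattens the ordinal-continuous bridge function. Any gain must come from a larger reduction in $N$.

### 3.3 Theoretical results

We begin with independence. Put
$$\eta(A)=\frac{\big[\sum_l(u_{l+1}-u_{l-1})\,\phi(a_l)\big]^2}{\sum_l(u_{l+1}-u_{l-1})\,u_l(1-u_l)},\qquad \eta(\mathbb R)=\frac3\pi.$$
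This is the efficacy of the midrank Wilcoxon test for a normal shift.

**Theorem 3.1** For every cutoff set $A$, and for $B$ a cutoff set or $B=\mathbb R$,
$$V(0;A,B)=\frac1{\eta(A)\eta(B)}.$$
If $\emptyset\ne A'\subsetneq A$, then $\eta(A')<\eta(A)$. Hence every proper merger strictly increases the variance at $r=0$.

For two ordinal variables, zero is the only correlation with this property. Let $G(r,M)$ be the supremum of the gain over all cutoff sets $A'\subseteq A\subset[-M,M]$ and $B'\subseteq B\subset[-M,M]$. The numbers of levels are unrestricted.

**Theorem 3.2** Fix $0<|r|<1$ and let $M\to\infty$. The following hold with constants depending only on $r$.

(i) The largest gain satisfies
$$\log G(r,M)=\frac{r^2}{2-r^2}\cdot\frac{M^2}2+O(\log M).$$

(ii) For the $3\times2$ table with $A=\{rM/(1+s),\,rM\}$ and $B=\{M\}$, the merger $A'=\{rM\}$ has gain
$$\frac{V(r;A,B)}{V(r;A',B)}\gtrsim M^{-2}\exp\Big(\frac{1-s}{1+s}\cdot\frac{M^2}2\Big).$$

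The same proof gives the worst-case loss against the polychoric maximum likelihood estimator (Olsson, 1979). Let $V_{\rm ML}$ be its asymptotic variance when the cutoffs are estimated jointly with $r$.

**Corollary 3.1** Theorem 3.2(i) remains true if $G(r,M)$ is replaced by the supremum of $V(r;A,B)/V_{\rm ML}(r;A,B)$ over cutoff sets $A,B\subset[-M,M]$.

We now turn to an ordinal and a continuous variable. Let $a=\min_l|a_l|$. Let $A_s$ be any maximal subset of $A$ whose points are at least $s$ apart and which contains a point of modulus $a$. Put
$$\Sigma_j=\sum_{b\in A_s}\phi(b)^j,\qquad \gamma=1+2s^2.$$

**Theorem 3.3** For $B=\mathbb R$, every $r\in(-1,1)$ and every cutoff set $A$, the following hold with universal constants.

(i) If $sa\le1$, then $S\asymp\Sigma_2$ and $N\asymp s^3\Sigma_3$. Hence $V(r;A)\asymp s^3\Sigma_3/\Sigma_2^2$.

(ii) If $sa>1$, then
$$S\asymp e^{-a^2/(1+s^2)},\qquad N\asymp\nu(a):=\frac{e^{-3a^2/(2\gamma)}}{a(1+|r|a)^2}.$$

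Let $\Gamma(r,p)$ be the supremum of $V(r;A)/V(r;A')$ over all cutoff sets $A'\subseteq A$ such that $A'$ defines at most $p$ levels.

**Theorem 3.4** Uniformly in $r\in(-1,1)$ and $p\ge2$,
$$\Gamma(r,p)\asymp\min\Big\{p^{1/2},\ \big[s^2\log(e/s^2)\big]^{-1/4}\Big\}.$$
This order is attained by merging just two adjacent levels.

In particular, when the other variable is continuous, dichotomizing never gains more than a universal constant. Theorem 3.2(ii) shows that this fails when the other variable is binary.

## 4 The limit of strong correlation

For fixed cutoffs the variance has an exact expansion near $|r|=1$. Put
$$R(A)=\frac{\sum_l\phi(a_l)^3}{\big[\sum_l\phi(a_l)^2\big]^2}.$$

**Theorem 4.1** For a fixed cutoff set $A$, as $|r|\to1$,
$$V(r;A)\sim\frac4{3\sqrt\pi}\,R(A)\,(1-r^2)^{3/2}.$$

**Corollary 4.1** Let $Y$ be continuous.

(i) If $A'\subsetneq A$ are fixed cutoff sets and $A'$ defines at most nine levels, then $V(r;A')>V(r;A)$ for all $|r|$ sufficiently close to one.

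(ii) For every $p\ge10$ there is a merger from $p+1$ to $p$ levels with $V(r;A')<V(r;A)$ for all $|r|$ sufficiently close to one.

## 5 Numerical examples

The values below come from the formulas for $\eta$ and $R$. In both examples $Y$ is continuous.

*Example 1.* A genotype in Hardy–Weinberg equilibrium with allele frequency $0.3$ has level probabilities $(0.49,0.42,0.09)$. Merging the last two levels lowers $\eta$ from $0.738$ to $0.636$ and raises $R$ from $1.97$ to $2.51$. The variance increases by 16% at independence and by 27% in the limit $|r|\to1$.

*Example 2.* Take eleven levels with cutoffs $0,\pm1.6,\pm1.65,\pm1.7,\pm1.75,1.8$. Deleting the cutoff at zero puts 89% of the population into one level. Nevertheless $R$ falls from $1.211$ to $1.168$, so the merger helps when the correlation is strong enough.

## 6 Conclusion and Discussion

The pattern observed by Quan, Booth and Wells (2018) holds without exception at independence. In their ordinal-continuous setting it also holds up to a constant factor whenever the number of remaining levels is bounded or the correlation stays away from $\pm1$. For two ordinal variables, rare levels make it fail by an arbitrarily large factor at any nonzero correlation. Corollary 3.1 then gives a reason to prefer the polychoric likelihood for tables with rare levels.

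Our results concern the limiting variance as $n\to\infty$ with the margins fixed. When levels are very rare, that limit may describe only large samples. We have not optimized the universal constants. We also have not determined whether a merger of an ordinal-continuous pair with few levels can give a gain above one at an intermediate correlation.

## Appendix

Reflecting one variable changes the sign of $r$ and preserves $V$, so we may take $r\ge0$. Reflecting both variables preserves $r$ and $V$.

### A1. Proof of Lemma 3.1

Kendall's $\tau^a$ is a polynomial in the margins and the values $C_{lj}=\mathbb P(Z\le a_l,W\le b_j)$. Increasing $C_{lj}$ alone adds mass to two diagonally opposite cells at $(a_l,b_j)$ and removes it from the other two. Since
$$\operatorname{sign}(l-X')-\operatorname{sign}(l-1-X')=\mathbf 1\{X'\in\{l-1,l\}\},$$
the derivative of the polynomial in $C_{lj}$ is $2w_{lj}$. Plackett's (1954) identity $\partial_rC_{lj}=\phi_2(a_l,b_j)$ gives $\partial_rF=2S>0$.

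Up to $O(1/n)$, $\hat\tau$ is the same polynomial evaluated at the empirical table. That table has the same margins as the model table with parameters $(r,\hat A,\hat B)$. Hence
$$\hat\tau-F(r;\hat A,\hat B)=2\sum_{l,j}w_{lj}\big[\hat C_{lj}-C_{lj}(r,\hat A,\hat B)\big]+o_P(n^{-1/2}).$$
We have $\partial C_{lj}/\partial u_l=\mathbb P(W\le b_j\mid Z=a_l)$, and symmetrically for the other margin. The bracket therefore has influence function $\xi_{a_l,b_j}-\mathbb E\xi_{a_l,b_j}$. The implicit function theorem and the delta method finish the proof. ∎

### A2. Proof of Lemma 3.2

Let $\delta=\mathbb P(X<X',W>W')$, so that $F=\mathbb P(X\ne X')-4\delta$. The variables $x=(Z+Z')/2$ and $t=(Z'-Z)/2$ have density $e^{-x^2-t^2}/\pi$. Almost surely, $X<X'$ if and only if $t>\rho(x)$. With $K(y)=\bar\Phi\big(ry/(\sqrt2s)\big)$, this gives
$$\delta=\frac1\pi\int e^{-x^2}\int_{\rho(x)}^\infty e^{-t^2}K(2t)\,dt\,dx.\tag{4}$$
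Since $\partial_r(r/s)=s^{-3}$,
$$-e^{-t^2}\partial_rK(2t)=\frac{t\,e^{-t^2/s^2}}{\sqrt\pi\,s^3}.$$
Integrating in $t$ shows that $-\partial_r\delta$ equals the $S$ in (2).

Let $\hat\delta$ be half the proportion of discordant pairs. The tie terms on the two sides of the estimating equation agree up to $O(1/n)$, so $\delta(\hat r;\hat A)=\hat\delta+O(1/n)$. The U-statistic $\hat\delta$ has influence function $D(X,W)-2\delta$ (Hoeffding, 1948).

The function $\delta$ is a finite sum of Gaussian integrals over rectangles and is smooth in its parameters. Raising $a_l$ moves mass from level $l$ to level $l-1$, so
$$\partial\delta/\partial u_l=\mathbb E\big[D(l-1,W)-D(l,W)\mid Z=a_l\big].$$
This equals the right side of (3). Thus $\hat\delta-\delta(r;\hat A)$ has influence function $\psi-\mathbb E\psi$, and the delta method gives $V$. The last display also shows that the jump of $c$ at $a_l$ cancels the jump of $\mathbb E(D(X,W)\mid Z=z)$, so $g$ is continuous. ∎

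### A3. Proof of Theorem 3.1

Put $\omega_l=u_{l+1}-u_{l-1}$ and $J(u)=u(1-u)$. The centred midrank $U=\mathbb E(2\Phi(Z)-1\mid X)$ jumps by $\omega_l$ at $a_l$. Therefore
$$\alpha:=\mathbb E(ZU)=\sum_l\omega_l\phi(a_l),\qquad \beta:=\mathbb EU^2=\mathbb E\big[U(2\Phi(Z)-1)\big]=\sum_l\omega_lJ(u_l)\le\tfrac13.$$
For a continuous variable these moments are $\pi^{-1/2}$ and $1/3$. In both cases $\eta=\alpha^2/\beta$.

At $r=0$ the bridge function vanishes for all cutoffs, so estimating them has no first-order effect. The influence function of $\hat\tau$ is $2U_AU_B$, and the latent score for $r$ is $ZW$. Thus $\partial_rF=2\alpha_A\alpha_B$ and $V=\beta_A\beta_B/(\alpha_A\alpha_B)^2$. It remains to show that inserting one cutoff increases $\eta$.

*An auxiliary function.* Define $H$ on $[0,1/4]$ by $H(0)=0$ and $H(y)=\phi(z)$ when $y=J(\Phi(z))$, $z\ge0$. Then $H'(y)=z/(2\Phi(z)-1)$. This increases in $z$ and so decreases in $y$. Hence $H$ is concave.

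Put $L=L(y)=\log(1/(4y))$. The Gaussian measure of the square $[-z,z]^2$ is $(2\Phi(z)-1)^2=1-e^{-L}$. It lies between the measures of the inscribed disc and of the centred disc of equal area; the upper comparison is Pólya's (1949). This gives $\pi L/2\le z^2\le2L$. Since $1+L/2\le L/(1-e^{-L})\le1+L$,
$$\frac\pi2\Big(1+\frac L2\Big)\le H'(y)^2\le2(1+L).\tag{5}$$

The weights $\omega_l$ sum to at most two, so Jensen's inequality gives $\alpha\le2H(\beta/2)$. By Cauchy–Schwarz and (5),
$$\Big(\frac\alpha\beta\Big)^2\le\frac2\beta\int_0^{\beta/2}H'(y)^2\,dy\le2\Big(2+\log\frac1{2\beta}\Big).\tag{6}$$

*Inserting a cutoff.* Insert $v\in(u_l,u_{l+1})$, and call the new moments $\alpha_+$ and $\beta_+$. If $f(0)=f(1)=0$, the sum $\sum_i\omega_if(u_i)$ increases by $u_{l+1}-u_l$ times the height of $f(v)$ above the chord of $f$ over $[u_l,u_{l+1}]$.

Taking $f=J$ shows that $t:=\beta_+/\beta>1$. It also shows that $\beta_+\ge J(v)$, the value for the single cutoff $v$. Taking $f=H\circ J$ and bounding $H$ above by its tangent at $J(v)$ gives
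$$\kappa:=\frac{\alpha_+-\alpha}{\beta_+-\beta}\ge H'(J(v)).$$
The desired inequality $\alpha_+^2/\beta_+>\alpha^2/\beta$ is equivalent to $\kappa(1+\sqrt t)>\alpha/\beta$.

Let $L=L(J(v))\ge0$. By (5) and $(1+\sqrt t)^2\ge4\sqrt t\ge4+2\log t$,
$$\kappa^2(1+\sqrt t)^2\ge\pi(2+L+\log t).$$
By (6) and $\beta\ge J(v)/t$,
$$(\alpha/\beta)^2\le2(2+\log2+L+\log t).$$
The first bound exceeds the second because $2\pi>4+2\log2$. ∎

### A4. Proofs of Theorem 3.2 and Corollary 3.1

In this subsection $r>0$, $M$ is large, and constants may depend on $r$. Put $\lambda=r^2/(2-r^2)$, and note that $\lambda\ge r^4\ge2r^2-1$. Write $\phi_2=e^{-Q/2}/(2\pi s)$, where
$$Q(a,b)=b^2+\frac{(a-rb)^2}{s^2}=a^2+\frac{(b-ra)^2}{s^2}.$$
On $[-M-1,M+1]^2$, the density $\phi_2$ changes by a bounded factor over distances $O(1/M)$. Let $\phi^*$ be its maximum on $A\times B$.

*Step 1: $V\lesssim1/S$.* We first show that $\operatorname{var}(\xi_{a,b})\le9e^{-Q/2}$, where $Q=Q(a,b)$. Reflecting either variable changes only the sign of $\xi_{a,b}$. Allowing either sign of $r$ for this calculation, we may therefore assume $a\ge rb$ and $b\ge ra$. Up to a constant,
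$$\xi_{a,b}=\mathbf 1\{Z>a,W>b\}-\bar\Phi\Big(\frac{a-rb}s\Big)\mathbf 1\{W>b\}-\bar\Phi\Big(\frac{b-ra}s\Big)\mathbf 1\{Z>a\}.$$
The centred normal variable $[(a-rb)Z+(b-ra)W]/s^2$ has variance $Q$ and is at least $Q$ on $\{Z>a,W>b\}$. So the first term has variance at most $e^{-Q/2}$. The other two obey the same bound, because $\bar\Phi(|x|)\le e^{-x^2/2}$.

Since $\sum w_{lj}\le4$, Cauchy–Schwarz gives $N\le4\sum w_{lj}\operatorname{var}(\xi_{a_l,b_j})\lesssim S$.

*Step 2: $S\gtrsim M^{-2}e^{-\lambda M^2/2}\phi^*$.* By (1), $S$ is the expected sum of $\phi_2$ over the finite corners of the cell containing $(Z,W)$. Let $(a,b)\in A\times B$ attain $\phi^*$. By symmetry assume $b\ge|a|$.

If $b\le1$, every cell meeting $[-1,1]^2$ has a corner in that square, so $S\gtrsim1$.

Now let $b>1$. Let $a^-$ and $b^-$ be the cutoffs preceding $a$ and $b$, possibly $-\infty$. Put $k(z)=\exp\{-(z-rb)^2/(2s^2)\}$, so that $\phi_2(z,b)$ is proportional to $k(z)$.

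Suppose first that $b^-\le\lambda b$. For $\lambda b<w<b$, the cell containing $(z,w)$ has a corner $(\tilde a,b)$ with $\tilde a$ between $z$ and $a$. Since $k$ is unimodal and at most one, $k(\tilde a)\ge k(z)k(a)$. Therefore
$$S\ge\phi^*\int_{\lambda b}^b\int_{\mathbb R}k(z)\phi_2(z,w)\,dz\,dw.$$
At $(\lambda b/r,\lambda b)$ the integrand equals $e^{-\lambda b^2/2}/(2\pi s)$. Integration over an adjacent square of side $(1-\lambda)/M$ proves the claim.

Suppose instead that $b^->\lambda b$. The inequality $Q(a,b^-)\ge Q(a,b)$ gives $b^-+b\le2ra$. It follows that $a>rb$ and $0<b^-\le(2r-1)b\le r^2b$. In the same way $a^-+a\le2rb$, so $a^-<rb$.

We also have $|b^--r^2b|<s^2b$. If $a^->rb^-$, then
$$Q(a^-,b^-)\le Q(rb,b^-)=r^2b^2+\frac{(b^--r^2b)^2}{s^2}<b^2\le Q(a,b),$$
contrary to the choice of $(a,b)$. Hence $a^-\le rb^-$.

The cell $(a^-,a]\times(b^-,b]$ thus contains the rectangle $(rb^-,rb)\times(b^-,b)$, whose sides are at least $2r(1-r)$. At the lower left corner of this rectangle, $Q=(b^-)^2\le r^4b^2\le\lambda M^2$. The cell has probability $\gtrsim M^{-2}e^{-\lambda M^2/2}$ and has $(a,b)$ as a corner. This proves the claim.

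*Step 3: $V(r;A',B')\gtrsim1/(M^6\phi^*)$.* Let $\ell$ be the score for $r$ in the table with fixed cutoffs $A',B'$. The margins do not depend on $r$, so $\operatorname{cov}(\xi_{a,b},\ell)=\phi_2(a,b)$ for $(a,b)\in A'\times B'$. For this table, then, $S=\operatorname{cov}(\psi,\ell)$ and $V\ge1/\operatorname{var}(\ell)$.

Consider a cell $I_1\times I_2$ of probability $P$. Put $h_i=\min(|I_i|,1/M)$, and let $f\le\phi^*$ be the largest value of $\phi_2$ at its finite corners. Then $P\gtrsim h_1h_2f$.

By Plackett's identity, $\partial_rP$ is the alternating sum of $\phi_2$ over the corners. In each direction with $|I_i|<1/M$, write the difference as the integral of a derivative. In any other direction, bound the terms separately. The first derivatives of $\phi_2$ are $O(M)\phi_2$ and its mixed derivative is $O(M^2)\phi_2$. In all cases $|\partial_rP|\lesssim M^2h_1h_2f$. Summing over cells,
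$$\operatorname{var}(\ell)=\sum\frac{(\partial_rP)^2}P\lesssim M^4\phi^*\sum h_1h_2\le M^4(2M+2)^2\phi^*.$$

Steps 1–3 give $G(r,M)\lesssim M^8e^{\lambda M^2/2}$.

*Step 4: examples.* Take $B=\{M\}$ and $A'=\{rM\}$. Define $k$ as above with $b=M$, and put $f=\phi_2(rM,M)$. Step 1 gives $V(r;A',B)\lesssim1/f$.

Let $A$ have cutoffs $0<a_1<\dots<a_m=rM$ with $a_2-a_1\ge1/(2M)$. The alternating sum of $\psi$ over the four cells at $(a_1,M)$ is $w_{11}=\Phi(a_2)\ge1/2$. So $|\psi-\mathbb E\psi|\ge1/8$ on one of them. Each has probability $\gtrsim M^{-2}fk(a_1)$. Consequently
$$N\gtrsim M^{-2}fk(a_1),\qquad S\le f\Big[k(a_1)+\sum_{l\ge2}\bar\Phi(a_{l-1})k(a_l)\Big].$$

For (ii), take $m=2$ and $a_1=rM/(1+s)$. Then $k(a_1)=e^{-a_1^2/2}\ge\bar\Phi(a_1)$. The gain is $\gtrsim M^{-2}e^{a_1^2/2}$, and $a_1^2=M^2(1-s)/(1+s)$.

For (i), take $a_1=rM(1-s/\sqrt{1+s^2})$, with all gaps between $1/(2M)$ and $1/M$. Then $m\lesssim M^2$ and
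$$k(a_1)=e^{-\lambda M^2/2}=\max_ze^{-z^2/2}k(z).$$
Also $\bar\Phi(a_{l-1})\lesssim e^{-a_l^2/2}$ for $l\ge2$. Thus $S\lesssim M^2fk(a_1)$, and the gain is $\gtrsim M^{-6}e^{\lambda M^2/2}$. This proves the theorem.

For the corollary, efficiency of maximum likelihood in the multinomial model gives $V_{\rm ML}(r;A,B)\le V(r;A',B')$, so Step 4 supplies the lower bound. The bound $V_{\rm ML}\ge1/\operatorname{var}(\ell)$ for the full table, together with Steps 1–3, supplies the upper bound. ∎

### A5. Proof of Theorem 3.3

Write $D$ for $D(X,W)$. Conditioning on $Z$ gives
$$N=\mathbb E\operatorname{var}(D\mid Z)+\operatorname{var}g(Z).\tag{7}$$

*Step 1: lower bounds for $N$.* Let $b\ge0$ be a cutoff. Put $\ell=\min(s,1/b)$ and $h=\min(s,1/(1+rb))$. We claim that
$$\int_{b+\ell}^{b+2\ell}\phi(z)\operatorname{var}(D\mid Z=z)\,dz\gtrsim\ell h^2e^{-3b^2/(2\gamma)}.\tag{8}$$

Fix $z$ in this range and let $l$ be its level. For $w\le rb$ we have $b-rw\ge0$ and $(z-rw)/s\ge\ell/s+sb\ge1$. Hence
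$$-\partial_wD(l,w)\ge\phi(w)\big[\mathbb P(Z'\le b\mid W'=w)-\mathbb P(Z'>z\mid W'=w)\big]\ge\phi(w)\big[\tfrac12-\bar\Phi(1)\big]\ge\tfrac13\phi(w).$$

Let $I_1=[rb/\gamma-3s,\ rb/\gamma-2s]$ and $I_2=[rb-s,\ rb]$. For $w_1\in I_1$ and $w_2\in I_2$ we have $w_1+h\le w_2$ and $h|w_1|\le3$. Thus $D(l,w_1)-D(l,w_2)\gtrsim h\phi(w_1)$. Also $\mathbb P(W\in I_2\mid Z=z)\gtrsim1$. Comparing two conditionally independent copies of $W$ gives
$$\operatorname{var}(D\mid Z=z)\gtrsim h^2\int_{I_1}\phi(w)^2\,\frac1s\phi\Big(\frac{w-rz}s\Big)dw.$$
The integrand is $e^{-r^2z^2/\gamma}/(2\pi\sqrt\gamma)$ times the $\mathcal N(rz/\gamma,s^2/\gamma)$ density. The interval $I_1$ has length $s$ and lies within $5s$ of that mean, so the integral is $\gtrsim e^{-r^2z^2/\gamma}$. Finally, $1/2+r^2/\gamma=3/(2\gamma)$ and $z^2\le b^2+8$. This proves (8). Its mirror image holds for negative cutoffs.

If $sa>1$, apply (8) at a cutoff of modulus $a$. Here $\ell=1/a$, and $h=1/(1+ra)$ because $s(1+ra)\ge s+r\ge1$. We obtain $N\gtrsim\nu(a)$.

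If $sa\le1$, sum (8) over $b\in A_s$ with $|b|\le1/s$. Here $\ell=s$, $h\ge s/2$, and the ranges of integration do not overlap. The remaining points of $A_s$ contribute at most
$$2\sum_{i\ge0}\phi(1/s+is)^3\lesssim\phi(1/s)^3\le\phi(a)^3$$
to $\Sigma_3$. Hence $N\gtrsim s^3\Sigma_3$.

*Step 2: the slope when $sa\le1$.* For $j=2,3$ we claim
$$\int\exp\Big(-\frac{jx^2}{2\gamma}-\frac{\rho(x)^2}{64s^2}\Big)dx\lesssim s\,\Sigma_j.\tag{9}$$
Every cutoff is within $s$ of $A_s$, so $\rho(x)^2\ge\operatorname{dist}(x,A_s)^2/2-s^2$. The integral is therefore at most a constant times
$$\sum_{b\in A_s}\int\exp\Big(-\frac{jx^2}{2\gamma}-\frac{(x-b)^2}{128s^2}\Big)dx\lesssim s\sum_{b\in A_s}\exp\Big(-\frac{jb^2}{2(1+200s^2)}\Big).$$
A summand with $|b|\le15/s$ is $\lesssim\phi(b)^j$. The other summands total at most
$$2\sum_{i\ge0}e^{-j(15/s+is)^2/450}\lesssim e^{-j/(2s^2)}\lesssim\phi(a)^j.$$
This proves (9), and (2) then gives $S\lesssim\Sigma_2$.

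For the reverse inequality, integrate in (2) over the intervals of length $s/2$ that start at the points $b\in A_s$ and run towards the origin (in either direction if $b=0$). They do not overlap, and on each the integrand is at least $e^{-b^2-1/2}$.

*Step 3: the upper bound for $N$ when $sa\le1$.* By (7) it suffices to bound $\mathbb ED^2$ and $\operatorname{var}g(Z)$.

If $r<1/2$, then $s>1/2$ and $a<2$, so $\mathbb ED^2\le1\lesssim s^3\Sigma_3$.

Let $r\ge1/2$. The quantity $\mathbb ED^2$ is the probability that two independent copies $(Z_i,W_i)$ are both discordant with $(Z,W)$ after coding. Put $y_i=Z_i-Z$ and $x=(Z+Z_1+Z_2)/3$. Given $Z,Z_1,Z_2$, the $i$th discordance has probability at most $K(|y_i|)\le e^{-y_i^2/(16s^2)}$. Both occur with probability at most the geometric mean
$$\exp\{-(y_1^2+y_2^2)/(32s^2)\}.\tag{10}$$
Discordance requires a cutoff within the range of the three points, so $\rho(x)^2\le2(y_1^2+y_2^2)$. The joint density of $(x,y_1,y_2)$ is at most $\phi(x)^3$. Integrating out $y_1,y_2$ and using (9),
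$$\mathbb ED^2\lesssim s^2\int\phi(x)^3e^{-\rho(x)^2/(64s^2)}dx\lesssim s^3\Sigma_3.$$

To bound the variance of $g$ for any $r\ge0$, let $\chi(z,z')$ indicate that $z$ and $z'$ lie in different levels. Within each level, $g(z)$ equals a constant plus $\int\chi(z,z')K(|z-z'|)\phi(z')\,dz'$. Being continuous, $g$ is Lipschitz. Differentiation shows that $\phi g'=\Omega'$ almost everywhere, where
$$\Omega(y)=\iint_{z<y<z'}\chi(z,z')\,|K'(z'-z)|\,\phi(z)\phi(z')\,dz\,dz'.$$

We use a Hermite expansion, as in Chernoff (1981). The function $\Omega$ has Gaussian tails. Two integrations by parts give $\mathbb E[g\,\mathrm{He}_1]=0$ and
$$\mathbb E[g\,\mathrm{He}_k]=-(k-1)\,\mathbb E[(\Omega/\phi)\,\mathrm{He}_{k-2}],\qquad k\ge2,$$
with all functions evaluated at $Z$. Since $(k-1)^2/k!\le1/(k-2)!$, Parseval's identity yields
$$\operatorname{var}g(Z)\le\int\Omega(y)^2/\phi(y)\,dy.$$

In the coordinates $(x,t)$ of (4), the integrand defining $\Omega(y)$ is $\lesssim s^{-1}e^{-x^2-t^2/s^2}$. Its domain is $t>\max(\rho(x),|x-y|)$. Therefore
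$$\Omega(y)\lesssim\int\exp\Big(-x^2-\frac{\rho(x)^2+(x-y)^2}{2s^2}\Big)dx.$$
By Cauchy–Schwarz,
$$\Omega(y)^2\lesssim s\int\exp\Big(-2x^2-\frac{\rho(x)^2}{s^2}-\frac{3(x-y)^2}{4s^2}\Big)dx.$$
Since $(1-2s^2/3)^{-1}\le\gamma$,
$$\int\exp\Big(\frac{y^2}2-\frac{3(x-y)^2}{4s^2}\Big)dy\lesssim s\,e^{\gamma x^2/2}.$$
Moreover $4-\gamma\ge3/\gamma$ for $1\le\gamma\le3$. Combining these bounds with (9),
$$\operatorname{var}g(Z)\lesssim s^2\int\exp\Big(-\frac{3x^2}{2\gamma}-\frac{\rho(x)^2}{s^2}\Big)dx\lesssim s^3\Sigma_3.$$
This completes (i).

*Step 4: the slope when $sa>1$.* By (2), $S$ is at least its value for a single cutoff of modulus $a$, which is $e^{-a^2/(1+s^2)}/(2\pi\sqrt{1+s^2})$. Conversely, $\rho(x)\ge(a-|x|)_+$ gives
$$S\lesssim e^{-a^2/(1+s^2)}+\frac{e^{-a^2}}{sa}\lesssim e^{-a^2/(1+s^2)}.$$

*Step 5: the upper bound for $N$ when $sa>1$.* For all $t\ge0$ and real $w$,
$$\bar\Phi(w)\lesssim(1+t)^{-1}e^{t^2/2-tw}.$$
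For $w\ge t/2$ this follows from Mills' inequality. For $w<t/2$ it follows from $\bar\Phi(w)e^{tw-t^2/2}\le e^{-t^2/8}$. Taking $t=ra/(1+js^2)$ with $j\in\{1/2,2\}$, we get
$$\mu_j:=\sup_{z\ge a}\mathbb E\big[\bar\Phi(W)^j\mid Z=z\big]\lesssim(1+ra)^{-j}\exp\Big(-\frac{jr^2a^2}{2(1+js^2)}\Big).$$
Since $a>1$, it follows that
$$\bar\Phi(a)\mu_2\lesssim\nu(a),\qquad\bar\Phi(a)^3\lesssim\nu(a),\qquad\bar\Phi(a)^2\mu_{1/2}^2\lesssim\frac{e^{-3a^2/(2+s^2)}}{a^2(1+ra)}\lesssim\nu(a).\tag{11}$$

On $\{Z>a\}$ we have $D\le\bar\Phi(W)+\bar\Phi(a)$, and the mirror bound holds on $\{Z<-a\}$. On $\{|Z|<a\}$, $D$ is at most $\mathbb P(Z'>a,W'<W\mid W)$ plus its mirror image. The second moment of this conditional probability is
$$\mathbb E\big[\mathbf 1\{Z_1>a,Z_2>a\}\min\{\bar\Phi(W_1),\bar\Phi(W_2)\}\big]\le\bar\Phi(a)^2\mu_{1/2}^2.$$
Thus (11) gives $\mathbb ED^2\lesssim\nu(a)$.

Normalize $c$ to vanish on the level containing $(-a,a)$, and sum (3) upwards from that level. The one term involving the central level is at most $\mu_2^{1/2}$. Every other term is at most the probability of its level, and each level occurs at most twice. Hence $|c|\le\mu_2^{1/2}+2\bar\Phi(a)$ on the upper levels, and symmetrically on the lower ones. These levels have total probability at most $2\bar\Phi(a)$. By (11), $\mathbb Ec(X)^2\lesssim\nu(a)$. Therefore $N\le2\mathbb ED^2+2\mathbb Ec(X)^2\lesssim\nu(a)$. ∎

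### A6. Proof of Theorem 3.4

Put $q=p-1$, $L=\log(e/s^2)$ and $\Lambda=(s^2L)^{-1/4}\ge1$. Write $a'$ and $\Sigma_j'$ for the quantities associated with $A'$. Note that $a\le a'$. When $sa\le1$, the inequalities $\Sigma_3\le\phi(a)\Sigma_2$ and $\phi(a)\le\min(1,\Sigma_2^{1/2})$ give
$$V(r;A)\lesssim\frac{s^3}{\max(\Sigma_2,\Sigma_2^{1/2})}\le\frac{s^3}{\phi(a)}.\tag{12}$$

*Upper bound when $sa'>1$.* By Theorem 3.3, $V(r;A')\asymp v(a')$, where
$$v(x)=\frac{e^{\theta x^2}}{x(1+rx)^2},\qquad\theta=\frac{1+5s^2}{2(1+s^2)(1+2s^2)}\ge\frac12.$$
Since $(\log v)'(x)\ge x-3/x$, we have $v(x)\lesssim v(y)$ for $1\le x\le y$. If $sa>1$, then $V(r;A)\asymp v(a)\lesssim v(a')$. If $sa\le1$, then (12) gives
$$V(r;A)\lesssim s^3e^{1/(2s^2)}\lesssim v(1/s)\lesssim v(a').$$
In both cases the gain is bounded by a universal constant.

*Upper bound when $sa'\le1$.* Put $y=\Sigma_2'$ and $\bar y=\max(y,\sqrt y)$. Merging decreases $S$, so Theorem 3.3 gives $y\lesssim\Sigma_2$. By (12), $V(r;A)\lesssim s^3/\bar y$. By Cauchy–Schwarz, $(\Sigma_2')^2\le\Sigma_1'\Sigma_3'$, so $V(r;A')\gtrsim s^3/\Sigma_1'$. The gain is therefore $\lesssim\Sigma_1'/\bar y$. Since $\Sigma_1'\le\sqrt{qy}$, it is $\lesssim\sqrt q$.

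For the other bound, choose $T\ge1$ with $\phi(T)=\phi(1)\min(1,\sqrt y)/\Lambda$. Then
$$T^2\ge1+2\log\Lambda=\tfrac12(L+1-\log L)\ge L/4,$$
so $1/(sT)\le2\Lambda^2$. Split $\Sigma_1'$ at $|b|=T$. Since its points are at least $s$ apart,
$$\Sigma_1'\le\frac y{\phi(T)}+2\phi(T)\Big(1+\frac1{sT}\Big)\lesssim\Lambda\bar y.$$
The gain is thus also $\lesssim\Lambda$.

*Lower bound.* Let $k=\min(q,\lfloor\Lambda^2\rfloor)$ and $T=\sqrt{1+\log k}$. Then $k\le1/s$, $T\le\sqrt L$ and $ksT\le1$. Take
$$A'=\{T+is:0\le i<k\},\qquad A=A'\cup\{0\}.$$
Both sets have gaps of at least $s$, and Theorem 3.3(i) applies to both. Each $b\in A'$ satisfies $T^2\le b^2\le T^2+3$, so $\phi(b)\asymp k^{-1/2}$. It follows that $V(r;A')\asymp s^3k^{-1/2}$ and $V(r;A)\asymp s^3$. The gain is of order $\sqrt k\asymp\min(\sqrt p,\Lambda)$. ∎

### A7. Proofs of Theorem 4.1 and Corollary 4.1

Fix $A$ and let $r\uparrow1$. Error terms may depend on $A$. Rescaling (2) by $s$ near each cutoff gives $S\to\sum_l\phi(a_l)^2$.

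Up to an exponentially small error, the right side of (3) is
$$\int_0^\infty K(y)\big[\phi(a_l+y)-\phi(a_l-y)\big]dy=O(s^2).$$
Also $\mathbb ED=2\delta=O(s^2)$ by (4). Hence $N^{1/2}=(\mathbb ED^2)^{1/2}+O(s^2)$.

As in A5, $\mathbb ED^2$ is the probability of two discordances with a common observation. By (10), up to an exponentially small error, the points $Z,Z_1,Z_2$ lie in a small fixed neighbourhood of one cutoff $a_l$, with $Z$ on one side and $Z_1,Z_2$ on the other.

Substitute $Z=a_l+sz$ and $Z_i=a_l+sz_i$. The bound (10) is integrable over each of the two resulting orthants, so dominated convergence applies. With $\varepsilon$ standard normal and $\Psi(x)=\int_x^\infty\bar\Phi=\phi(x)-x\bar\Phi(x)$, it gives
$$s^{-3}\,\mathbb ED^2\to2\sum_l\phi(a_l)^3\int_0^\infty\mathbb E\,\Psi(z+\varepsilon)^2\,dz=2\sum_l\phi(a_l)^3\int\Phi\Psi^2.$$
Expand the square. The cross term is odd, and symmetrizing the other two terms gives
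$$2\int\Phi\Psi^2=\int\phi^2+\int x^2\Phi\bar\Phi=\frac1{2\sqrt\pi}+\frac5{6\sqrt\pi}=\frac4{3\sqrt\pi}.$$
Here $\int x^2\Phi\bar\Phi=\frac23\int(x^2+2)\phi^2$ by two integrations by parts. This proves the theorem.

For the corollary, let $q=|A'|$ and define $x>0$ by
$$x^2=\sum_{b\in A\setminus A'}\phi(b)^2\Big/\sum_{b\in A'}\phi(b)^2.$$
We have $\sum_{A\setminus A'}\phi^3\le(\sum_{A\setminus A'}\phi^2)^{3/2}$, and Hölder's inequality gives $\sum_{A'}\phi^3\ge q^{-1/2}(\sum_{A'}\phi^2)^{3/2}$. Thus the limiting gain satisfies
$$\frac{R(A)}{R(A')}\le\frac{1+\sqrt q\,x^3}{(1+x^2)^2}.$$
Since $2+x^2\ge\sqrt8\,x$, the right side is less than one for $q\le7$ and at most one for $q=8$. When $q=8$, Hölder's inequality is strict, because $\phi$ takes each value at most twice. This proves (i).

For $q\ge9$, choose $t>0$ with $\phi(0)=\sqrt{2q}\,\phi(t)$. Let $A'$ consist of $q$ distinct points near $t$, and let $A=A'\cup\{0\}$. As these points approach $t$,
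$$\frac{R(A)}{R(A')}\to\frac{1+\sqrt{8q}}9>1.$$
Fixing them close enough to $t$ proves (ii). ∎
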